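# On the limits of unitary designs for proving hardness of learning output distributions

Claude

*Autonomous unpublished manuscript*

## Abstract

Nietner et al. proved that the output distributions of linear-depth random quantum circuits are hard to learn on average from statistical queries. Their proof uses only that the circuits form approximate unitary 8-designs. We determine how far such arguments can go, by proving bounds for all $t$-designs on $n$ qubits and constructing exact designs that match them. For fixed $t\ge2$ and fixed accuracy $0<\epsilon<1/4$, we show:

- The largest probability with which the output distribution of a $t$-design can be $\epsilon$-close to uniform is $\Theta(2^{-n\lfloor t/6\rfloor})$. Thus six is the least order that makes this probability vanish. This answers in the negative the question of Nietner et al. whether order four suffices.
- With $q\ge n^2$ statistical queries of tolerance $2^{-n/2}\le\tau\le n^{-2}$, the best success probability over all $t$-designs is $\min\{1,\,2^{-n\lfloor t/6\rfloor}+q(\tau^22^n)^{-\lfloor t/2\rfloor}\}$, up to a factor $\mathrm{poly}(n)$.
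- Some exact $t$-design has output distributions that can be learned from samples in polynomial time, with probability $1-O(1/n)$.

The examples are purpose-built ensembles, not brickwork circuits.

## 1 Introduction

Many theorems about random quantum circuits are really theorems about unitary designs. One checks that an argument needs only $t$ moments of the Haar measure, and then uses that the circuits reproduce these moments.

The linear-depth results of Nietner, Ioannou, Sweke, Kueng, Eisert, Hinsche and Haferkamp [NIS+25] are of this kind. Second moments show that a single statistical query rarely distinguishes the output distribution from uniform. Eighth moments show that the output distribution is nevertheless $1/150$-far from uniform, except with probability $O(2^{-n})$. Together these facts give an exponential average-case lower bound for learning.

Eight is an unusually high order, and the Clifford group shows that three is too low. Nietner et al. ask whether lower orders suffice, and in particular whether four does [NIS+25, Section 4.2]. They also ask whether their query bounds are tight, and whether hardness persists when the learner receives samples. This leads to the question studied here:

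*How much hardness of learning does the $t$-design property force?*

### 1.1 Set-up

**Designs:** Let $D=2^n$ and $P_U(x)=|\langle x|U|0^n\rangle|^2$, and let $\mathcal U$ be the uniform distribution on $\{0,1\}^n$. As in [NIS+25], a probability measure on $\mathrm U(D)$ is a $\delta$-approximate $t$-design if its $t$-fold twirl is within $\delta/D^t$ of the Haar twirl in diamond norm. We say *exact* if $\delta=0$, and just *approximate* if $\delta=1$. Define
$$B_t(\epsilon)=\sup_{\mu\text{ an exact }t\text{-design}}\ \Pr_{U\sim\mu}[\mathrm d_{\rm TV}(P_U,\mathcal U)\le\epsilon].$$

**Learning:** A statistical query (SQ) is a function $\phi:\{0,1\}^n\to[-1,1]$. The oracle may return any number within $\tau$ of $P_U[\phi]=\sum_xP_U(x)\phi(x)$. The learner succeeds if it describes a distribution within total variation distance $\epsilon$ of $P_U$. Its success probability is taken over $U\sim\mu$ and its own coins, for the worst valid oracle.

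### 1.2 Our results

**Informal Theorem 1.** *Fix $t\ge2$ and $0<\epsilon<1/4$, and let $n$ be large.*

1. ***Far from uniform:*** *$B_t(\epsilon)=\Theta(D^{-\lfloor t/6\rfloor})$. The upper bound also holds for approximate designs, and with any fixed distribution in place of $\mathcal U$ (cf. Theorem 4).*
2. ***Statistical queries:*** *Let $q\ge n^2$ and $D^{-1/2}\le\tau\le n^{-2}$. The largest success probability of a $q$-query learner on a $t$-design is within a factor $\mathrm{poly}(n)$ of $\min\{1,D^{-\lfloor t/6\rfloor}+q(\tau^2D)^{-\lfloor t/2\rfloor}\}$ (cf. Theorem 9).*
3. ***Samples:*** *For some exact $t$-design, $P_U$ can be recovered from samples in polynomial time with probability $1-O(1/n)$. For growing $t\le2^{\sqrt n}$, the time is $(nt)^{O(\log t)}$ (cf. Theorem 10).*

Part 1 says how far Theorem 9 of [NIS+25] can be improved. The order drops from eight to six, and no further. The failure probability $O(2^{-n})$ is optimal for all orders from six to eleven. The radius $1/150$ rises to any constant below $1/4$, and Theorem 4 shows that no radius above $1/4$ works for 8-designs.

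Below order six we find the leading constants.

**Informal Theorem 2** (cf. Theorem 8). *Letting first $n\to\infty$ and then $\epsilon\to0$,*
$$B_3(\epsilon)\sim\tfrac23,\qquad B_4(\epsilon)\sim4\epsilon^2,\qquad B_5(\epsilon)\sim12\epsilon^3.$$

In particular, the bound $O(\epsilon^2+2^{-n})$ for 4-designs in [NIS+25, Theorem 10] has the right order. Appendix A shows that the examples of order four and five, and the sample-learnable examples of fixed order, have approximate versions made of polynomial-size circuits.

### 1.3 Related work

**Output statistics of designs:** The transfer of tail bounds from the Haar measure to designs goes back to Low [Low09], and our bounds for general designs follow this method. Hunter-Jones and Haferkamp [HH26] use 4-designs and 8-designs to analyze linear cross-entropy benchmarking.

Hung [Hun26] and Sen and Hunter-Jones [SH26] study how close one output probability is to the Porter–Thomas law. Hung proves his Kolmogorov bound optimal by embedding a quadrature rule in one matrix entry of a design. This is the closest extremal construction we know. The events considered here depend on all $D$ output probabilities jointly.

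**Constructing designs:** Ambainis and Emerson [AE07] build approximate state designs from quadrature and limited independence, and we use both ideas. The passage from designs on the simplex to state designs by random phases appears in [Kup06]. The largest probability that bits of limited independence all equal one was studied in [BGP12, PYY11]. Our Lemma 7 is a version of their lower bound, with a short duality proof in the style of [OZ18].

**Designs that are computationally easy:** Clifford output distributions are easy to learn from samples and hard to learn from statistical queries [HIN+23]. Theorem 10 gives such a separation for exact designs of every fixed order. It uses linearization, as in [AG11]. Dujmovic, Haferkamp and Poremba [DHP26] construct additive-error designs that can be efficiently distinguished from Haar unitaries by quantum queries. Our learner sees only computational-basis samples.

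### 1.4 Proof overview

For Haar random $U$, the numbers $DP_U(x)$ behave like independent exponential variables. A $t$-design forces their empirical $j$-th moment to concentrate when $2j\le t$. The first two moments of the exponential law are compatible with being arbitrarily close to uniform. The first three force distance $1/4$. This explains the threshold $t=6$.

For the converse, we split the exponential law into two components with the same first two moments, one of them concentrated near $1$. A selector bit chooses a component for each $x$. A monomial of degree $t$ detects that bit only if it contains the coordinate $x$ at least three times. Hence the selectors need only be $\lfloor t/3\rfloor$-wise independent, and they can all choose the concentrated component with probability of order $D^{-\lfloor t/6\rfloor}$.

For the learning results, all output probabilities are generated from a short key, which is itself written into the distribution under a $t$-wise independent mask. Moments of order $t$ cannot detect this. An SQ learner removes the mask by search, and a learner with samples removes it by linear algebra.

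### 1.5 Discussion and future work

Brickwork circuits of depth $O(nt)$ are approximate $t$-designs [BH26], so our general bounds apply to them. Our examples limit what follows from the design property alone. They do not show that these bounds are tight for brickwork circuits. We leave two questions open.

1. Are there exact designs of order $t=n$ that are learnable from samples in polynomial time? Our algorithm is quasi-polynomial there.
2. What is $B_t(\epsilon)$ exactly at the critical radii of Theorem 4, such as $\epsilon=1/4$?

## 2 Notation and preliminaries

We write $\operatorname{avg}_x=D^{-1}\sum_x$ and $u_+=\max(u,0)$, so that $\mathrm d_{\rm TV}(P,Q)=\operatorname{avg}_x(DP(x)-DQ(x))_+$. Positive constants $c,C$ may change between occurrences and depend only on parameters declared fixed.

Let $X$ be exponential with mean one. A law on $[0,\infty)$ is *$k$-matched* if its $j$-th moment equals $\mathbf EX^j=j!$ for all $j\le k$. A random vector $Y\in[0,\infty)^D$ is *$t$-matched* if
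$$\mathbf E\prod_xY_x^{\lambda_x}=\prod_x\lambda_x!\qquad\text{whenever }|\lambda|:=\sum_x\lambda_x\le t.$$
For example, $t$-wise independent entries with a $t$-matched law form a $t$-matched vector.

### 2.1 Concentration for designs

**Lemma 1.** *Fix $k\ge1$ and $c_0\ge1$. Let $g_x$ be polynomials of degree at most $k$ with coefficients in $[-c_0,c_0]$, and put*
$$F(P)=\operatorname{avg}_x\big[g_x(DP(x))-\mathbf Eg_x(X)\big].$$
*Let $t\le D^{1/(4k+4)}$ and $s=\lfloor t/2k\rfloor$. Every approximate $t$-design satisfies $\mathbf EF(P_U)^{2s}\le(Ct/D)^s$.*

*Proof.* Assume $s\ge1$ and consider first the Haar measure. Then $DP_U(x)=X_x/S$, where the $X_x$ are independent exponentials with average $S$, and $S$ is independent of $P_U$.

For independent centered variables $\xi_x$ and $p\ge2$, Rosenthal's inequality in the form of [Pin94] gives
$$\Big\|\sum_x\xi_x\Big\|_p\le C\sqrt p\,\Big(\sum_x\mathbf E\xi_x^2\Big)^{1/2}+Cp\,\Big(\sum_x\mathbf E|\xi_x|^p\Big)^{1/p}.$$
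We have $\|X^j\|_p\le(jp)^j$. So for $1\le j\le k$, $|c_x|\le c_0$ and even $p\le t$,
$$\big\|\operatorname{avg}_xc_x(X_x^j-j!)\big\|_p\le C\sqrt{p/D}+Cp^{k+1}D^{1/p-1}\le C\sqrt{t/D}.\tag{1}$$
The last step is immediate for $p=2$, and uses $p^{k+1}\le D^{1/4}$ for $p\ge4$. Expanding $S^j-1$ in powers of $S-1$ and applying (1) with $p\le2sk$ gives $\|S^j-1\|_{2s}\le C\sqrt{t/D}$.

The function $F$ is a sum of $k$ terms of the form $F_j=\operatorname{avg}_xc_x((DP_U(x))^j-j!)$. They satisfy
$$S^jF_j=\operatorname{avg}_xc_x(X_x^j-j!)-j!\,(S^j-1)\operatorname{avg}_xc_x.$$
Independence and $\|S^j\|_{2s}\ge1$ give $\|F_j\|_{2s}\le\|S^jF_j\|_{2s}\le C\sqrt{t/D}$. This proves the Haar case.

Finally, $F(P_U)$ is the expectation of an observable of norm at most $CD^{k-1}$ in $k$ copies of $U|0^n\rangle$. Passing to an approximate design therefore changes $\mathbf EF^{2s}$ by at most $(CD^{k-1})^{2s}D^{-t}\le(C/D)^{2s}$. ∎

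### 2.2 From matched vectors to unitary designs

**Lemma 2.** *Let $Y$ be $t$-matched, with $2\le t\le\sqrt D$, and let $S=\operatorname{avg}_xY_x$. Let $\Pr^*$ be the measure with density $S^t/\mathbf ES^t$. There is an exact unitary $t$-design for which $P_U$ has the law of $Y/(DS)$ under $\Pr^*$. Moreover, $1\le\mathbf ES^t\le e^{t^2/D}$, and $|\Pr^*[E]-\Pr[E]|\le2t/\sqrt D$ for every event $E$.*

*Proof.* As for independent exponentials, $\mathbf E(DS)^t=D(D+1)\cdots(D+t-1)$. This gives the bounds on $\mathbf ES^t$. The total variation distance between the two measures is
$$\mathbf E(1-S^t/\mathbf ES^t)_+\le t\,\mathbf E|S-1|+t^2/D\le2t/\sqrt D.$$

Put $P=Y/(DS)$. For $|\lambda|=t$, the reweighting cancels the normalization:
$$\mathbf E^*\prod_xP(x)^{\lambda_x}=\frac{\prod_x\lambda_x!}{D(D+1)\cdots(D+t-1)}.$$
These are the Haar values. Let $|\psi\rangle=\sum_x\omega_x\sqrt{P(x)}|x\rangle$, where the $\omega_x$ are $2t$-wise independent uniform $D$-th roots of unity, independent of $Y$. The phases make every other monomial of bidegree $(t,t)$ in $\psi,\bar\psi$ average to zero. So $\mathbf E^*|\psi\rangle\langle\psi|^{\otimes t}$ has its Haar value.

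Set $U=|\psi\rangle\langle0^n|+V$, with $V$ a uniformly random isometry from $|0^n\rangle^\perp$ onto $\psi^\perp$. If $\psi$ were Haar random, $U$ would be too.

Expand a monomial of bidegree $(t,t)$ in $U,\bar U$ and average over $V$. Only terms with equally many factors $V$ and $\bar V$, say $j$, survive. By the Weingarten formula, these factors average to a fixed polynomial of degree $j$ in the entries of $1-|\psi\rangle\langle\psi|$. The remaining factors contribute $t-j$ entries of $|\psi\rangle\langle\psi|$. The result has degree at most $t$ in $|\psi\rangle\langle\psi|$, so its expectation is the Haar value. ∎

### 2.3 Quadrature and limited independence

We use two classical probability measures [Gau04].

- The *Gauss rule* is supported on the zeros of the Laguerre polynomial $L_t$ and is $(2t-1)$-matched.
- The *Radau rule* is supported on $0$ and the zeros of $L_t^{(1)}$. It is $2t$-matched and has mass $1/(t+1)$ at $0$.

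The zeros of $L_t^{(\alpha)}$ are positive, with sum $t(t+\alpha)$ and reciprocal sum $t/(\alpha+1)$. So all positive nodes of both rules lie in $[1/t,2t^2]$.

For $x\in\mathbb F_{2^r}$, define
$$v_h(x)=(1,x,x^3,\dots,x^{2h-1})\in\mathbb F_2^{rh+1}.\tag{2}$$
Any $2h+1$ distinct points give linearly independent vectors [ABI86]. For uniform $\gamma$, the bits $\gamma\cdot v_h(x)$ are thus $(2h+1)$-wise independent.

**Lemma 3** (Keyed weights). *Let $\nu$ be supported on $r$ points, and let $T\ge1$ and $L\ge2n$. There are jointly distributed $W$ and $K$, with $K\in\{0,1\}^{LT}$ uniform and the entries of $W$ being $T$-wise independent with law $\nu$, such that $W=W^K$ except with probability $rD/2^L$. Here $W^K_x$ is an atom of $\nu$, computable from $(\nu,K,x)$ in time $\mathrm{poly}(L,T,r)$.*

*Proof.* Read $K$ as a polynomial of degree less than $T$ over $\mathbb F_{2^L}$. Let $w_x\in\{0,\dots,2^L-1\}$ be its value at $x$. Let $G$ be the quantile function of $\nu$, and let the $\xi_x$ be independent and uniform on $(0,1)$. Put
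$$W_x=G\big(2^{-L}(w_x+\xi_x)\big),\qquad W_x^K=G\big(2^{-L}(w_x+\tfrac12)\big).$$
These agree unless the interval $2^{-L}(w_x,w_x+1)$ contains a jump of $G$. A union bound over $x$ finishes the proof. ∎

## 3 Far from uniform probability

Define the *critical radii*
$$r_k=\sup\{\mathbf Eg(X):\ g\text{ a polynomial},\ \deg g\le k,\ g(y)\le(y-1)_+\text{ for all }y\ge0\}.$$
We show below that $r_2=0$, that $r_3=r_4=1/4$, and that $r_k$ tends to the Haar value $1/e$.

**Theorem 4** (Formal version of part 1 of Informal Theorem 1). *Fix $k\ge3$ and $\epsilon$ with $r_{k-1}<\epsilon<r_k$. For all large $n$ and all $2\le t\le D^{1/(4k+4)}$,*
$$c\,(ct/D)^{\lfloor t/2k\rfloor}\le B_t(\epsilon)\le(Ct/D)^{\lfloor t/2k\rfloor}.$$
*The upper bound also holds for approximate designs. For $k=3$, that is, for $0<\epsilon<1/4$, it holds with any fixed distribution $Q$ in place of $\mathcal U$, with $C$ independent of $Q$.*

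**Remark 1.** Radii above $1/4$ correspond to $k\ge5$. By monotonicity in $\epsilon$, we get $B_9(\epsilon)=\Omega(1)$ for every fixed $\epsilon>1/4$.

### 3.1 The critical radii

The following is an instance of duality for moment problems [KS66].

**Lemma 5.** *If $\epsilon>r_k$, there is a $k$-matched law $\nu$ with a bounded, compactly supported density and $\int(y-1)_+\,d\nu<\epsilon$. Moreover, $r_2=0$, $r_3=r_4=1/4$, and $r_k\to1/e$.*

*Proof.* Consider the convex cone of vectors $(\int d\nu,\int y\,d\nu,\dots,\int y^kd\nu,\,z)$, where $\nu$ is a measure on $[0,\infty)$ with a bounded, compactly supported density and $z>\int(y-1)_+d\nu$.

Suppose that it omits $(0!,\dots,k!,\epsilon)$. Separation gives a nonzero functional $az-\int g\,d\nu$, with $\deg g\le k$, that is nonnegative on the cone and satisfies $\mathbf Eg(X)\ge a\epsilon$. Nonnegativity forces $a\ge0$ and $g(y)\le a(y-1)_+$. If $a=0$, then $g\le0$ and $\mathbf Eg(X)\ge0$, so $g=0$, which is excluded. Hence $g/a$ shows that $r_k\ge\epsilon$. This proves the first claim.

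Every $k$-matched law $\nu$ satisfies $r_k\le\int(y-1)_+d\nu$. For $0<a<1$, the law
$$\pi_a=\frac{\delta_{1-a}+a^2\delta_{1+1/a}}{1+a^2}\tag{3}$$
is 2-matched, and this integral equals $a/(1+a^2)$. So $r_2=0$.

Next let $\Gamma(y)=1-(1-y/4)^2$. We have $\Gamma\le1$ everywhere and $\Gamma\ge0$ on $[0,8]$. Hence for $y\ge0$ and $0\le z\le8$,
$$(y-z)\Gamma(y)\le(y-z)_+,\qquad\mathbf E(X-z)\Gamma(X)=\frac{5-3z}8.\tag{4}$$
Taking $z=1$ gives $r_3\ge1/4$.

The law $\nu_*=\frac14\delta_0+\frac23\delta_1+\frac1{12}\delta_4$ has moments $1,2,6,22$. An admissible $g$ of degree at most four has a nonpositive coefficient of $y^4$. Since $22<24$, we get $\mathbf Eg(X)\le\int g\,d\nu_*\le1/4$. Thus $r_3=r_4=1/4$.

Finally, $r_k$ is nondecreasing and at most $\mathbf E(X-1)_+=1/e$. Suppose $\sup_kr_k<\epsilon<1/e$. The laws from the first claim converge weakly to the exponential law as $k\to\infty$, because that law is determined by its moments. Lower semicontinuity then gives $1/e\le\epsilon$, a contradiction. ∎

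### 3.2 Bounds for every design

*Proof of the upper bounds in Theorem 4.* Choose an admissible $g$ of degree at most $k$ with $\mathbf Eg(X)>\epsilon$, and set $g_x=g$. Then $\mathrm d_{\rm TV}(P,\mathcal U)\ge\mathbf Eg(X)+F(P)$. Lemma 1 and Markov's inequality give the bound.

For a general $Q$, put $z_x=DQ(x)$. Let $g_x(y)=(y-z_x)\Gamma(y)$ if $z_x\le5/3$, and $g_x=0$ otherwise. By (4),
$$\mathrm d_{\rm TV}(P,Q)\ge F(P)+\operatorname{avg}_x\frac{(5-3z_x)_+}{8}\ge F(P)+\frac14.$$
The coefficients of the $g_x$ are bounded independently of $Q$, so Lemma 1 applies with $k=3$. ∎

### 3.3 Designs that are often close to uniform

**Lemma 6** (Selectors). *Let $\nu_0,\nu_1$ be $(k-1)$-matched, and let $p\nu_1+(1-p)\nu_0$ be $t$-matched, where $0<p<1$. Let $(b_x)$ be $\lfloor t/k\rfloor$-wise independent Bernoulli$(p)$ bits. Given $b$, draw $Y_x\sim\nu_{b_x}$ independently. Then $Y$ is $t$-matched.*

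*Proof.* For $|\lambda|\le t$, the conditional expectation of $\prod_xY_x^{\lambda_x}$ depends only on the bits $b_x$ with $\lambda_x\ge k$. There are at most $\lfloor t/k\rfloor$ of them. The expectation is therefore the same as for fully independent bits. ∎

**Lemma 7** (cf. [BGP12, PYY11]). *Fix $0<p<1$, and let $\ell=2s+1\le D$. There are $D$ Bernoulli$(p)$ bits that are $\ell$-wise independent and all equal to one with probability at least $c(c\ell/D)^s$.*

*Proof.* Let $\pi$ be the product measure, and let $\alpha=\sqrt{(1-p)/p}$. The functions $\chi_I(b)=\prod_{x\in I}(b_x-p)/\sqrt{p(1-p)}$ are orthonormal in $L^2(\pi)$. On polynomials of degree at most $\ell$, define
$$\Lambda(f)=f(1,\dots,1)+\alpha^{2\ell}f(0,\dots,0).$$
Then $\Lambda(\chi_I)=\alpha^{|I|}+\alpha^{2\ell}(-1/\alpha)^{|I|}$. This is at most $C^\ell$ in absolute value, and it vanishes for $|I|=\ell$ because $\ell$ is odd.

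Hypercontractivity gives $\|f\|_2\le C^\ell\|f\|_1$ in degree at most $\ell$ [OD14, Chapter 10]. By Cauchy–Schwarz,
$$|\Lambda(f)|\le C^\ell\Big(\sum_{j\le2s}\binom Dj\Big)^{1/2}\|f\|_2\le A\|f\|_1,\qquad A:=C^\ell(D/\ell)^s.$$
By Hahn–Banach, $\Lambda(f)=\mathbf E_\pi[uf]$ for some function $u$ with $|u|\le A$. The measure
$$(1-u/A)\,\pi+A^{-1}\big(\delta_{(1,\dots,1)}+\alpha^{2\ell}\delta_{(0,\dots,0)}\big)$$
is nonnegative and agrees with $\pi$ on polynomials of degree at most $\ell$. It gives the all-ones string mass at least $1/A$. ∎

*Proof of the lower bound in Theorem 4.* Lemma 5 provides a $(k-1)$-matched $\nu_1$ with $\epsilon':=\int(y-1)_+d\nu_1<\epsilon$. Its density is bounded and compactly supported, so $p\nu_1\le e^{-y}dy$ for some $p\in(0,1)$. Define $\nu_0$ by $p\nu_1+(1-p)\nu_0=e^{-y}dy$. It is $(k-1)$-matched as well. None of these choices depends on $t$.

Let $s=\lfloor t/2k\rfloor$ and $\ell=2s+1$, so that $\ell\ge\lfloor t/k\rfloor$ and $\ell\ge t/2k$. Lemmas 6 and 7 give a $t$-matched $Y$ whose selectors all equal one with probability at least $c(ct/D)^s$.

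Condition on that event. By Chebyshev's inequality, with probability $1-o(1)$ we have $|S-1|\le D^{-1/4}$ and $\operatorname{avg}_x(Y_x-1)_+\le\epsilon'+D^{-1/4}$. In that case, for large $n$,
$$\mathrm d_{\rm TV}\big(Y/(DS),\mathcal U\big)\le\operatorname{avg}_x(Y_x-1)_++|S-1|\le\epsilon,\tag{5}$$
and $S^t/\mathbf ES^t\ge1/2$. Lemma 2 now yields the design. ∎

## 4 Designs of order three, four and five

**Theorem 8** (Formal version of Informal Theorem 2). *As $\epsilon\to0$, both $\liminf_nB_t(\epsilon)$ and $\limsup_nB_t(\epsilon)$ equal $2/3+o(1)$ for $t=3$, $(4+o(1))\epsilon^2$ for $t=4$, and $(12+o(1))\epsilon^3$ for $t=5$.*

*Proof.* The polynomials
$$H_3=\tfrac19y(4-y)^2,\qquad H_4=(y^2-4y+2)^2,\qquad H_5=y(y^2-6y+6)^2$$
are nonnegative on $[0,\infty)$. Their means $\kappa_t=\mathbf EH_t(X)$ are $2/3$, $4$ and $12$.

*Upper bounds.* Put $y_x=DP_U(x)$ and $z_x=(y_x-1)_+$. For an exact $t$-design, $\mathbf E\operatorname{avg}_xH_t(y_x)=\kappa_t+O(1/D)$. By Markov's inequality, it suffices to bound $\operatorname{avg}_xH_t(y_x)$ from below when $\operatorname{avg}_xz_x\le\epsilon$.

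For $t=3$, the inequality $H_3(y)\ge1-C|y-1|$ gives the lower bound $1-2C\epsilon$.

For $t=4,5$, Lemma 1 shows that $\operatorname{avg}_x(y_x-1)^2\ge1-\epsilon$, except with probability $O(\epsilon^{-2}/D)$. The coordinates with $y_x<1$ contribute at most $\operatorname{avg}_x(1-y_x)_+\le\epsilon$. Hence $\operatorname{avg}_xz_x^2\ge1-2\epsilon$, and Hölder's inequality gives
$$\operatorname{avg}_xz_x^t\ge\frac{(\operatorname{avg}_xz_x^2)^{t-1}}{(\operatorname{avg}_xz_x)^{t-2}}\ge(1-2\epsilon)^{t-1}\epsilon^{2-t}.$$
As $H_t$ is monic and nonnegative, for every $\eta>0$ we have $H_t(y_x)\ge(1-\eta)z_x^t-C_\eta z_x$. Thus $\operatorname{avg}_xH_t(y_x)\ge(1-o(1))\epsilon^{2-t}$.

*Lower bounds.* We use Lemma 6 with all selectors equal to a single Bernoulli$(p)$ bit. For $t=3$, take $k=2$, $p=2/3$, $\nu_1=\delta_1$ and $\nu_0=\frac34\delta_0+\frac14\delta_4$. Their mixture is $\nu_*$. Lemma 2 gives a 3-design whose output is exactly uniform with probability $2/3-o(1)$.

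For $t=4,5$, take $k=3$. Let $\mathcal M$ be the convex hull of $\{(y,\dots,y^t):y>0\}$. The vector $m=(1!,\dots,t!)$ is interior to $\mathcal M$, since a nonzero polynomial that is nonnegative on $(0,\infty)$ has positive mean.

The two-node Gauss rule (for $t=4$) and the three-node Radau rule (for $t=5$) are $(t-1)$-matched and supported on the zeros of $H_t$. Their moment vector is therefore $m-\kappa_te_t$, which lies in the closure of $\mathcal M$. So $m-\kappa e_t$ is interior for every $0<\kappa<\kappa_t$.

Take $\nu_1=\pi_\epsilon$ from (3), with moment vector $m'$, and let $p=\kappa\epsilon^{t-2}$. As $\epsilon\to0$, we have $(m-pm')/(1-p)\to m-\kappa e_t$. For small $\epsilon$, this is therefore the moment vector of a finitely supported law $\nu_0$ on $(0,\infty)$, which is automatically 2-matched.

Since $\int(y-1)_+d\pi_\epsilon<\epsilon$, Lemmas 6 and 2 and the estimate (5) give $\liminf_nB_t(\epsilon)\ge p$. Finally let $\kappa\to\kappa_t$. ∎

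## 5 Learning from statistical queries

**Theorem 9** (Formal version of part 2 of Informal Theorem 1). *Fix $0<\epsilon<1/4$, and let $n$ be large.*

*(a) Let $2\le t\le D^{1/16}$ and $\tau>0$. On any approximate $t$-design, a learner making $q$ queries succeeds with probability at most*
$$(Ct/D)^{\lfloor t/6\rfloor}+q\,\big(Ct/(\tau^2D)\big)^{\lfloor t/2\rfloor}.$$

*(b) Fix $t\ge2$, and let $D^{-1/2}\le\tau\le n^{-2}$. There is an exact $t$-design on which, for every $q\ge n^2$, a deterministic $q$-query learner succeeds with probability at least*
$$(1-o(1))\min\big\{1,\ q\,n^{-C}(\tau^2D)^{-\lfloor t/2\rfloor}\big\}.$$

**Remark 2.** Part (b) matches the second term of (a). The first term is matched on the design of Theorem 4 by the learner that always outputs $\mathcal U$. For 8-designs and success probability $\beta$, part (a) gives $q\ge c(\beta-C/D)(\tau^2D)^4$. Theorem 6 of [NIS+25] has the first power of $\tau^2D$ here.

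### 5.1 A bound for every design

*Proof of (a).* We follow [Fel17, Lemma C.2]. Let the oracle answer $\mathcal U[\phi]$ whenever this is valid. Fix the learner's coins. If all answers are of this form, it asks fixed queries $\phi_1,\dots,\phi_q$ and outputs a fixed $Q$.

Success therefore requires $\mathrm d_{\rm TV}(P_U,Q)\le\epsilon$, or $|P_U[\phi_i]-\mathcal U[\phi_i]|>\tau$ for some $i$. Theorem 4 bounds the probability of the first event. Lemma 1 with $k=1$ and $g_x(y)=\phi_i(x)y$ bounds each of the others. ∎

### 5.2 A design that attains the bound

*Proof of (b).* **Construction.** Let $h=\lfloor t/2\rfloor$. Take $W$ from Lemma 3, with the $t$-node Gauss rule, $T=\max(t,8)$ and $L=2n$. The key has $J=2nT$ bits.

Let $M$ be the least power of two with $M\ge n^3\tau^2D$. Then $n^3\le M\le D/2$. Put $R=D/2M$, and write
$$x=(g,\sigma,i)\in\mathbb F_M\times\{0,1\}\times[R].$$
Thus each group $g$ consists of two halves. Divide the groups into classes $G_1,\dots,G_J$, each of size at least $M/2J$. Define
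$$\Delta_g=\sum_i(W_{g,0,i}-W_{g,1,i}),\qquad o_g=\mathbf 1[\Delta_g<0].$$
Draw an independent uniform $\gamma$, and let $a_g=\gamma\cdot v_h(g)$ as in (2). There are $2M^h$ choices of $\gamma$. For $g\in G_j$, set
$$Y_{g,\sigma,i}=W_{g,\ \sigma\oplus o_g\oplus a_g\oplus K_j,\ i}.$$

For any $t$ groups, the swap bits $o_g\oplus a_g\oplus K_j$ are uniform and independent of $(K,W)$. Conditioned on the relevant swap bits, any $t$ entries of $Y$ are $t$ distinct entries of $W$. So $Y$ is $t$-matched, and Lemma 2 gives an exact design. As $S$ depends only on $W$, the seed $\gamma$ remains uniform and independent of $(K,W)$ under $\Pr^*$.

**Size of the signal.** Let $Z_g=\Delta_g/\sqrt R$, and let $\langle\cdot\rangle_j$ denote the average over $G_j$. By 8-wise independence, the means and variances of $\langle Z^2\rangle_j$ and $\langle Z^4\rangle_j$ are those for fully independent entries. In that model the $Z_g$ are independent, with $\mathbf EZ_g^2=2$ and $\mathbf EZ_g^8\le C$.

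Chebyshev's inequality gives $\langle Z^2\rangle_j\ge1$ and $\langle Z^4\rangle_j\le C$ for all $j$, except with probability $O(J^2/M)=O(1/n)$. Then Hölder's inequality gives
$$\langle|Z|\rangle_j\ge\langle Z^2\rangle_j^{3/2}\langle Z^4\rangle_j^{-1/2}\ge c.$$
Assume this, and that $W=W^K$. These conditions depend only on $(K,W)$ and hold with $\Pr^*$-probability $1-o(1)$.

The query $\phi_j(g,\sigma,i)=(-1)^{\sigma+a_g}\mathbf 1[g\in G_j]$ has value
$$P_U[\phi_j]=\frac{(-1)^{K_j}}{DS}\sum_{g\in G_j}|\Delta_g|.$$
Since $S\le2t^2$, its absolute value is at least $c\sqrt{M/D}/n\ge c\sqrt n\,\tau>\tau$. So the sign of the answer reveals $K_j$. A learner who knows $\gamma$ thus obtains $K$, and hence $P_U$, with $J$ queries.

**The learner.** Run this procedure for each of the first $N=\min\{2M^h,\lfloor q/(J+1)\rfloor\}$ seeds. This gives $N$ candidate distributions.

While two surviving candidates $Q,Q'$ are more than $\tau$ apart, query $\operatorname{sign}(Q-Q')$, and discard every candidate whose prediction differs from the answer by more than $\tau$. The predictions of $Q$ and $Q'$ differ by more than $2\tau$, so each query discards a candidate. Hence at most $N(J+1)\le q$ queries are made in total. Output any survivor.

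If the true seed was tried, then $P_U$ is a candidate and is never discarded. The output is then within $\tau\le\epsilon$ of $P_U$. The success probability is at least $(1-o(1))N/(2M^h)$, and $M\le2n^3\tau^2D$. ∎

## 6 Learning from samples

**Theorem 10** (Formal version of part 3 of Informal Theorem 1). *Let $n$ be large and $2\le t\le2^{\sqrt n}$. There are an exact unitary $t$-design and a classical algorithm, using $(nt)^{O(\log t)}$ samples and time, that recovers $P_U$ exactly with probability $1-O(1/n)$. Its output describes a weight function proportional to $P_U$, from which one can sample to exponential precision in time $\mathrm{poly}(n,t)$.*

**Remark 3.** For $t\ge6$, fixed $\epsilon<1/4$ and $\tau\ge1/\mathrm{poly}(n)$, constant success probability on the same design requires $2^{\Omega(nt)}$ statistical queries, by Theorem 9(a).

### 6.1 Writing the key into the zero set

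Let $\ell=\lceil\log_2(t+1)\rceil$. Mix the Radau rule, with weight $(t+1)2^{-\ell}$, and the Gauss rule. The result is a $t$-matched law
$$2^{-\ell}\delta_0+(1-2^{-\ell})\nu,\tag{6}$$
where $\nu$ has at most $2t$ atoms, all in $[1/t,2t^2]$. Take $W$ from Lemma 3 with this $\nu$, $T=t$ and $L=2n$. The key has $J=Lt$ bits.

Let $\rho$ be the largest power of two with $J\rho\le2^{-\ell-3}$. Fix disjoint subcubes $E_1,\dots,E_J$ of $\{0,1\}^n$, each of density $\rho$, and let $E_0$ be the complement of their union.

Identify $\{0,1\}^n$ linearly with $\mathbb F_D$, and write $v=v_t$ and $m=nt+1$. Draw an independent uniform matrix $A\in\mathbb F_2^{\ell\times m}$. With $K_0=0$, define
$$Z=\bigcup_{j=0}^J\{x\in E_j:\ Av(x)=(K_j,0,\dots,0)\},\qquad Y_x=\mathbf 1[x\notin Z]\,W_x.$$

Given $(K,W)$, the events $x\in Z$ are $t$-wise independent with probability $2^{-\ell}$. So the entries of $Y$ are $t$-wise independent with law (6), and Lemma 2 gives an exact design.

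Every $\gamma\in\mathbb F_2^m$ satisfies $\gamma\cdot v(x)=\gamma_0+\operatorname{Tr}f_\gamma(x)$, where $f_\gamma$ contains only odd powers up to $2t-1$. Call an instance *regular* if $W=W^K$ and $\deg f_{uA}\ge3$ for all nonzero $u\in\mathbb F_2^\ell$. For each such $u$, the cubic coefficient vanishes with probability $1/D$. By Lemmas 2 and 3, an instance is regular with $\Pr^*$-probability $1-2^{-\Omega(n)}$.

**Lemma 11.** *For large $n$, a regular instance has the following properties.*

1. *For $j\ge1$ and $z\in\mathbb F_2^\ell$, the set $\{x\in E_j:Av(x)=z\}$ has density at least $\rho2^{-\ell-1}$.*
2. *For $\gamma$ outside the row space of $A$, the set $\{x\in Z\cap E_0:\gamma\cdot v(x)=1\}$ has density at least $2^{-\ell-2}$.*

*Proof.* Weil's bound [LN97, Theorem 5.38] gives $|\operatorname{avg}_x(-1)^{\operatorname{Tr}f(x)}|\le\delta:=2t/\sqrt D$ for every $f$ of odd degree below $2t$. Note that $\delta=o(\rho2^{-\ell})$.

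For the first claim, write
$$\mathbf 1[Av(x)=z]=2^{-\ell}\sum_u(-1)^{u\cdot(Av(x)+z)},$$
and expand $\mathbf 1_{E_j}$ as an average of signed linear characters. The terms with $u=0$ contribute $\rho2^{-\ell}$. In all other terms the polynomial has odd degree at least three, so together they contribute at most $\delta$ in absolute value.

For the second claim, use
$$\mathbf 1[Av=0,\ \gamma\cdot v=1]=2^{-\ell-1}\sum_u\big[(-1)^{uA\cdot v}-(-1)^{(uA+\gamma)\cdot v}\big].$$
The first term with $u=0$ contributes $2^{-\ell-1}$. Since $uA+\gamma\ne0$, any other term that is constant in $x$ is positive. The nonconstant terms contribute at least $-\delta$. Removing $E_1,\dots,E_J$ costs at most $2^{-\ell-3}$. ∎

### 6.2 The learning algorithm

*Proof of Theorem 10.* Fix a regular instance. Outside $Z$ we have $P_U(x)\ge1/(2t^3D)$. Put $N'=2^{\ell+3}m$ and $N=2nt^3m^\ell N'$.

**Step 1: recognize zeros.** Draw $N$ samples. Let $\mathcal V$ be the $\mathbb F_2$-span of the vectors $v(x)^{\otimes\ell}$ over those samples that lie in $E_0$. Call $x\in E_0$ *flagged* if $v(x)^{\otimes\ell}\notin\mathcal V$.

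On $E_0$ we have $\mathbf 1_Z(x)=\prod_{i=1}^\ell(1+A_i\cdot v(x))$. This is a linear function of $v(x)^{\otimes\ell}$, because $v$ has a constant coordinate. It vanishes on $\mathcal V$, since no sample lies in $Z$. Hence every point of $Z\cap E_0$ is flagged.

In any list of vectors of dimension $m^\ell$, at most $m^\ell$ lie outside the span of the others. By exchangeability, a fresh sample is flagged with probability at most $m^\ell/(N+1)$. The expected density of flagged points outside $Z$ is thus at most $2t^3m^\ell/(N+1)\le1/(nN')$.

**Step 2: find the mask.** Draw $N'$ uniform points and keep the flagged ones. With probability at least $1-1/n$, these are exactly the drawn points that lie in $Z\cap E_0$.

Compute the space of all $\gamma$ with $\gamma\cdot v(x)=0$ on these points. It contains the row space of $A$. By Lemma 11(2), it contains nothing else, except with probability $2^m(1-2^{-\ell-2})^{N'}\le2^me^{-2m}$. Regularity implies that $A$ has rank $\ell$. So a basis of this space is a matrix $A'=GA$ with $G$ invertible.

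**Step 3: read the key.** Draw fresh samples, and record which values of $A'v(x)$ occur in each $E_j$ with $j\ge1$. The value $G(K_j,0,\dots,0)^{\mathsf T}$ never occurs. By Lemma 11(1), each other value occurs in $E_j$ with probability at least $\rho2^{-\ell-2}/t^3$ per sample. So $\mathrm{poly}(n,t)$ samples reveal all of them, except with probability $1/n$.

The missing value identifies $Z\cap E_j$, and it is zero exactly when $K_j=0$. Also $Z\cap E_0=\{x\in E_0:A'v(x)=0\}$. We have recovered $Z$ and $K$, and therefore the weights $Y_x=\mathbf 1[x\notin Z]W_x^K$.

The running time is polynomial in $N=(nt)^{O(\log t)}$. The nonzero weights lie in $[1/t,2t^2]$, and by Lemma 11(1) they have density at least $1/\mathrm{poly}(n,t)$. Rejection sampling thus gives the required generator. ∎

## A Polynomial-size circuits

**Proposition 12.** *Fix $a>0$. Consider the examples of Theorem 8 with $t\in\{4,5\}$ and fixed $\epsilon$, and those of Theorem 10 with fixed $t$. Their conclusions also hold for $D^{-a}$-approximate $t$-designs supported on circuits with $\mathrm{poly}(n)$ two-qubit gates and clean ancillas.*

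We claim only that these circuits exist, not that their gate angles are efficiently computable.

*Proof.* Fix an integer $r>a+t$.

**The state.** In Theorem 8, replace the conditionally independent entries by 5-wise independent keyed entries. This preserves the moments and the Chebyshev estimates. In both examples take $L=(r+1)n$. The density $S^t/\mathbf ES^t$ is bounded, so except with $\Pr^*$-probability $O(D^{-r})$, the map $x\mapsto Y_x$ has a polynomial-size circuit. Its values lie in a fixed finite set. The phases $\omega_x$ can be generated by a random polynomial of degree less than $2t$ over $\mathbb F_D$.

Moreover, $S\ge1/\mathrm{poly}(n)$ whenever $S>0$. In Theorem 8 all atoms are positive. In Theorem 10, the support is a union of subcubes $E_j$ if $A=0$, and otherwise it has constant density by Weil's bound. Exact amplitude amplification [BHMT02] therefore prepares the state $\psi$ of Lemma 2 with polynomially many gates.

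**The unitary.** Let $V$ be an independent random unitary. Put $\varphi=V|0^n\rangle$, $z=\langle\psi|\varphi\rangle$ and $w=\varphi-\psi$, and define
$$U=\Big(1-\frac{|w\rangle\langle w|}{1-z}\Big)V,$$
with $U=V$ if $z=1$. The first factor is unitary because $\|w\|^2=2\operatorname{Re}(1-z)$, and $U|0^n\rangle=\psi$.

If $V$ is Haar random, the law of $U$ given $\psi$ is invariant under right multiplication by the stabilizer of $|0^n\rangle$. So $U$ is the exact design of Lemma 2.

Let $\tilde U$ be obtained by replacing $1/(1-z)$ with $\sum_{i<2r}z^i$. Then $\|\tilde U\|=O(1)$ and $\|U-\tilde U\|=O(|z|^{2r})$. Also $\mathbf E|z|^{2r}=O(D^{-r})$ whenever $V$ is an approximate $r$-design. The twirls of $U$ and $\tilde U$ thus differ by $O(D^{-r})$.

The entries of $\tilde U^{\otimes t}\otimes\overline{\tilde U}{}^{\otimes t}$ are polynomials in $V,\bar V$ of constant degree, with coefficients of total size $D^{O(1)}$. Take $V$ from a $D^{-a'}$-approximate design of large constant order, with a uniform global phase and $a'$ a large constant. Polynomial-size random circuits provide such designs [BHH16]. The twirl of $\tilde U$ is then within $O(D^{-r})$ of its value for Haar random $V$. Hence the twirl of $U$ is within $O(D^{-r})$ of the Haar twirl.

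**The circuit.** Except with probability $O(D^{-r})$, we have $|z|\le1/2$, and so $\|w\|\ge1$. A linear combination of the circuits for $\varphi$ and $\psi$, followed by exact amplitude amplification, then prepares $w/\|w\|$. Conjugating a phase gate on the all-zero state by this preparation implements the first factor of $U$.

On the exceptional events, replace $U$ by the identity. The total diamond-norm error is $O(D^{-r})\le D^{-a-t}$ for large $n$, and the law of $P_U$ changes by $O(D^{-r})$. ∎
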